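# A Short Proof of the Error Bound for the Multi-Stage Dantzig Selector

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that an $s$-sparse signal $\beta^*\in\mathbb R^m$ is observed through $y=X\beta^*+\varepsilon$, with Gaussian noise of level $\sigma$. Liu, Wonka, and Ye (2012) showed that, for a suitable design and a signal with $N$ large entries, their multi-stage Dantzig selector satisfies

$$\|\hat\beta-\beta^*\|_p\le\left(C(s-N)^{1/p}\sqrt{\log m}+\Delta\right)\sigma$$

with high probability, where $\Delta\sigma$ bounds the error of the oracle estimator. We give a short, self-contained proof for all $1\le p\le\infty$, with the same constants and probability and with signal thresholds no larger than theirs. The tail of the error is neither cut into blocks nor written as an average of sparse vectors. One two-term estimate against a test vector controls both its norm and its interaction with the design. The explicit bound needs its denominator to be positive, and we show by example that the hypotheses as originally printed do not always ensure this.

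**Keywords:** multi-stage, Dantzig selector, duality, sparse signal recovery

## 1. Introduction

The Dantzig selector (Candès and Tao, 2007) minimizes $\|\beta\|_1$ subject to $\|X^T(X\beta-y)\|_\infty\le\lambda$. Its usual error bound charges about $\lambda$ for every nonzero coefficient, however easy that coefficient is to detect. Liu et al. (2010, 2012) reduce this cost by solving a sequence of such programs, each of which leaves one more coefficient unpenalized. Their main theorem (Liu et al., 2012, Theorem 5) replaces the factor $s^{1/p}$ in the leading term of the $\ell_p$ error by $(s-N)^{1/p}$. We refer to the 2012 paper as LWY.

### 1.1 Contributions

We prove this theorem using only Hölder's inequality, $\ell_p$ duality, and the Gaussian tail bound. The argument also gives Theorems 1, 4, and 6 of LWY. The simplification lies in the analysis of a single stage, where a block decomposition and the estimates built on it are replaced by the one display (7). Appendix A contains the entire proof.

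Separately, we correct one point in the statement. LWY infer the positivity of their denominator from a monotonicity property that can fail. We give a counterexample, and we show that the rate in the abstract still holds in that case, with a different constant. We do not treat their LASSO variant or the refinement in their Theorem 12 that involves an auxiliary set $F_1$. Neither is part of the main theorem.

### 1.2 Related Work

Two methods are commonly used to control the small entries of the error. The first sorts them into blocks and bounds each block by the preceding one. It appears in Candès and Tao (2007), in Jacques (2010) for partially known supports, in LWY, and recently in Chaudhry et al. (2026). The second writes the tail as a convex combination of sparse vectors (Cai and Zhang, 2014, Lemma 1.1; see R. Y. Zhang, 2026, for a recent use). For $p=2$, a cross-term estimate of the type we need is a key lemma of Cai and Zhang (2013). Error bounds in terms of restricted eigenvalues or cone invertibility factors (Bickel et al., 2009; Ye and Zhang, 2010) have short proofs, but a tail estimate is still needed to convert them into bounds in terms of small submatrices.

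The fact behind (7) is classical: the sum of the $l$ largest absolute entries is the norm dual to $\max(\|\cdot\|_\infty,\|\cdot\|_1/l)$ (Bhatia, 1997, Exercise IV.1.18). It is the dual counterpart of the lemma of Cai and Zhang (2014). Loh and Wainwright (2012) also split off the largest entries of a test vector, in order to compare two convex sets up to a constant factor. What we add is the observation that splitting the test vector and the error once each gives exactly the constants of LWY, for every $p$.

We retain the cone inequality and the enlargement of the support by $l$ indices from Candès and Tao (2007). The comparison with the oracle, the noise event, and the induction over stages come from LWY.

### 1.3 Definitions, Notations, and Basic Assumptions

Let $X\in\mathbb R^{n\times m}$ and $A=X^TX$. Write $F$ for the support of $\beta^*$ and $s=|F|$. A bar over an index set denotes its complement, and subscripts denote restriction. Entries of vectors are always compared in absolute value. The following assumption is in force throughout.

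**Assumption 1** *We have $1\le s<n<m$ and $y=X\beta^*+\varepsilon$ with $\varepsilon\sim N(0,\sigma^2\mathrm{Id})$. The columns of $X$ have unit length, and those of $X_F$ are linearly independent.*

Independence is needed to define the oracle solution,

$$\bar\beta_F=(X_F^TX_F)^{-1}X_F^Ty,\qquad \bar\beta_{\bar F}=0.$$

Let $1/p+1/q=1$, with formulas at $p=\infty$ read as limits. Following LWY, who adapt quantities of T. Zhang (2009), put

$$\mu^{(p)}_{M,r}=\min_{|I|=r,\ u\ne0}\frac{\|M_{I,I}u\|_p}{\|u\|_p},\qquad
\theta^{(p)}_{M,r,l}=\max_{\substack{|I|=r,\ |J|=l\\ I\cap J=\varnothing,\ u\ne0}}\frac{\|M_{I,J}u\|_p}{\|u\|_p}.$$

We abbreviate

$$D_p(k,l)=\mu^{(p)}_{A,s+l}-\theta^{(p)}_{A,s+l,l}\,(k/l)^{1/q},$$

which is defined for $1\le k\le s$ and $1\le l\le(m-s)/2$. For fixed $\eta_1,\eta_2\in(0,1)$, set

$$\lambda=\sigma\sqrt{2\log\frac{m-s}{\eta_1}},\qquad
\Delta_p=\frac{s^{1/p}\,\sigma\sqrt{2\log(s/\eta_2)}}{\mu^{(p)}_{(X_F^TX_F)^{1/2},s}},$$

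$$\eta_1'=\frac{\eta_1}{\sqrt{\pi\log((m-s)/\eta_1)}},\qquad
\eta_2'=\frac{\eta_2}{\sqrt{\pi\log(s/\eta_2)}}.$$

### 1.4 Organization

Section 2 recalls the algorithm, Section 3 states the results, and Section 4 concludes. Appendix A proves the four theorems. Appendix B deals with the sign of the denominator and is not used in Appendix A.

## 2. The Multi-Stage Dantzig Selector Algorithm

Given a set $F_0$ of accepted features, one stage solves

$$\min_\beta\ \|\beta_{\bar F_0}\|_1\quad\text{s.t.}\quad
\|X_{\bar F_0}^T(X\beta-y)\|_\infty\le\lambda,\qquad X_{F_0}^T(X\beta-y)=0.\tag{1}$$

Any least squares solution is feasible, so this linear program has a minimizer. The choice $F_0=\varnothing$ gives the ordinary Dantzig selector.

**Algorithm 1** (LWY). Start from $F_0^{(0)}=\varnothing$. For $i=0,\dots,N$:

1. Let $\hat\beta^{(i)}$ solve (1) with $F_0=F_0^{(i)}$.
2. Let $F_0^{(i+1)}$ index the $i+1$ largest entries of $\hat\beta^{(i)}$.

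Our results hold for every choice of minimizers and every way of breaking ties.

## 3. Main Results

We first bound the error of one stage and then follow the algorithm through its stages.

### 3.1 Motivation

When all accepted features are correct, the distance to the oracle is governed by the number still missing.

**Theorem 1** *With probability larger than $1-\eta_1'$, the following holds simultaneously for all $F_0\subseteq F$, all solutions $\hat\beta$ of (1), all $p\in[1,\infty]$, and all $l$. Let $k=|F\setminus F_0|$. If $k=0$, then $\hat\beta=\bar\beta$. If $k\ge1$ and $D_p(k,l)>0$, then*

$$\|\hat\beta-\bar\beta\|_p\le\frac{\left[1+(k/l)^{p-1}\right]^{1/p}(k+2^pl)^{1/p}}{D_p(k,l)}\,\lambda.\tag{2}$$

*For $p=\infty$ the first factor can be omitted:*

$$\|\hat\beta-\bar\beta\|_\infty\le 2\lambda/D_\infty(k,l).\tag{3}$$

*With probability larger than $1-\eta_1'-\eta_2'$, the same bounds hold for $\|\hat\beta-\beta^*\|_p$ after adding $\Delta_p$.*

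### 3.2 Comparison with Earlier Proofs

Inequality (2) is the bound of LWY's Theorem 1, and (3) improves it by the factor $\max(1,k/l)$.

Split the error $h=\hat\beta-\bar\beta$ into a head $h_I$ with $s+l$ entries and a tail $h_R$. The task is to bound $\|h_R\|_p$ and $\|A_{I,R}h_R\|_p$. The second is the difficulty, since $\theta$ controls only $l$ columns at a time and $h_R$ need not be sparse.

Both methods of Section 1.2 respond by building $h_R$ out of sparse vectors. The block method needs an ordered partition, a comparison of consecutive blocks, and a summation over blocks for each of the two quantities (Lemmas 10 and 11 and the proof of Theorem 12 in LWY). The convex method needs a decomposition lemma, which Cai and Zhang (2014) prove by induction on the size of the support.

No such construction is necessary. The inner product of $h_R$ with any vector $g$ is controlled by the $l$ largest entries of $g$. Hence $\theta$ is applied just once, to the columns that $g$ selects, and both tail bounds are cases of the same inequality.

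### 3.3 Feature Selection

Suppose that $\Omega=\{l: D_\infty(s,l)>0\}$ is nonempty, and let $0\le N\le s$. For $i<N$ define

$$\alpha_i=\|\hat\beta^{(i)}-\beta^*\|_\infty+\|\hat\beta^{(i)}-\bar\beta\|_\infty,\qquad
\tau_i=\min_{l\in\Omega}\frac{4\lambda}{D_\infty(s-i,l)}+\Delta_\infty.$$

Our condition on the signal is

$$\left|\{j:|\beta_j^*|>\min(\alpha_i,\tau_i)\}\right|>i\qquad\text{for all }0\le i<N.\tag{4}$$

LWY state their condition with the random thresholds $\alpha_i$, together with deterministic upper bounds for them that are at least $\tau_i$. Either version implies (4). In particular, (4) holds at every outcome if the $(i+1)$-st largest entry of $\beta^*$ exceeds $\tau_i$ for each $i<N$.

**Theorem 2** *Let $\Omega\ne\varnothing$. With probability larger than $1-\eta_1'-\eta_2'$, condition (4) implies that $F_0^{(i)}\subseteq F$ for all $i\le N$.*

### 3.4 Signal Recovery

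The main theorem is the following.

**Theorem 3** *Let $\Omega\ne\varnothing$, $0\le N<s$, and $1\le p\le\infty$, and suppose that the denominator in (5) is positive. With probability larger than $1-\eta_1'-\eta_2'$, condition (4) implies*

$$\|\hat\beta^{(N)}-\beta^*\|_p\le
\frac{(2^{p+1}+2)^{1/p}(s-N)^{1/p}}{\mu^{(p)}_{A,2s-N}-\theta^{(p)}_{A,2s-N,s-N}}\,\lambda+\Delta_p.\tag{5}$$

This is the bound in part (2) of LWY's Theorem 5. Their part (1) is the case $N=0$, where (4) is vacuous. The case $N=s$ is Theorem 6 below.

The denominator in (5) is $D_p(s-N,s-N)$. LWY assume $D_p(s,s)>0$ and deduce our hypothesis from the inequality $D_p(s-N,s-N)\ge D_p(s,s)$. Wherever that inequality is valid, Theorem 3 contains their statement. It is valid for $p=2$, because $\mu^{(2)}$ decreases with the size of the index set by eigenvalue interlacing, while $\theta$ increases. In general, however, their hypothesis cannot replace ours.

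**Proposition 4** *There are instances with $m/n$ arbitrarily large in which $D_\infty(s,s)>0$ and the nonzero entries of $\beta^*$ are as large as we please, but the right side of (5) is negative for $p=\infty$ and some $N<s$.*

Thus (5) has to be read as a statement about positive denominators. The rate itself needs no such proviso, and no $\ell_p$ condition at all.

**Proposition 5** *Let $l\in\Omega$ and $0\le N<s$. Put $C_0=2/D_\infty(s,l)$ and $C=C_0+(1+C_0\theta^{(1)}_{A,s,1})/\mu^{(1)}_{A,s}$. With probability larger than $1-\eta_1'-\eta_2'$, condition (4) implies*

$$\|\hat\beta^{(N)}-\beta^*\|_p\le C(s-N)^{1/p}\lambda+\Delta_p\qquad\text{for all }p\in[1,\infty].$$

### 3.5 The Oracle Solution

When $N=s$, only the error of the oracle remains.

**Theorem 6** *Let $\Omega\ne\varnothing$ and $N=s$. With probability larger than $1-\eta_1'-\eta_2'$, condition (4) implies that $F_0^{(s)}=F$, that $\hat\beta^{(s)}=\bar\beta$, and that $\|\hat\beta^{(s)}-\beta^*\|_p\le\Delta_p$ for all $p$.*

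## 4. Conclusion

The guarantees for the multi-stage Dantzig selector follow from one noise event, one inequality for the tail of the error, and an induction over stages. Pairing the tail with a test vector removes the need to decompose it and loses nothing in the constants.

## Appendix A.

Lemma 7 is the only probabilistic step. The proof of Theorem 1 contains the main estimate. The other theorems apply it, first with $p=\infty$ and then with $l=s-N$.

**Lemma 7** *Let $E_1$ be the event that $\|X_{\bar F}^T(X\bar\beta-y)\|_\infty\le\lambda$. Let $E_2$ be the event that $\|\bar\beta-\beta^*\|_p\le\Delta_p$ for all $p$. Then $P(E_1)>1-\eta_1'$ and $P(E_2)>1-\eta_2'$.*

**Proof** A centered Gaussian variable $Z$ of variance at most $\sigma^2$ satisfies $P(|Z|>\sigma t)<\sqrt{2/\pi}\,e^{-t^2/2}/t$. By the union bound, the largest of $r$ such variables exceeds $\sigma\sqrt{2\log(r/\eta)}$ with probability less than $\eta/\sqrt{\pi\log(r/\eta)}$.

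Since $y-X\bar\beta$ is an orthogonal projection of $\varepsilon$, this applies to the $m-s$ entries of $X_{\bar F}^T(X\bar\beta-y)$ and gives the first claim. It also applies to the $s$ entries of $w=(X_F^TX_F)^{1/2}(\bar\beta-\beta^*)_F\sim N(0,\sigma^2\mathrm{Id})$. The second claim follows because

$$\mu^{(p)}_{(X_F^TX_F)^{1/2},s}\|\bar\beta-\beta^*\|_p\le\|w\|_p\le s^{1/p}\|w\|_\infty.\qquad\blacksquare$$

**Proof of Theorem 1:** Work on $E_1$, and put $h=\hat\beta-\bar\beta$ and $S=F\setminus F_0$. Since $X_F^T(X\bar\beta-y)=0$, the oracle is feasible for (1). Hence $\|\hat\beta_S\|_1+\|h_{\bar F}\|_1\le\|\bar\beta_S\|_1$. This inequality and the identity $Ah=X^T(X\hat\beta-y)-X^T(X\bar\beta-y)$ give

$$\|h_{\bar F}\|_1\le\|h_S\|_1,\qquad (Ah)_{F_0}=0,\qquad\|(Ah)_S\|_\infty\le\lambda,\qquad\|(Ah)_{\bar F}\|_\infty\le2\lambda.\tag{6}$$

If $k=0$, then $h_{\bar F}=0$ and $A_{F,F}h_F=0$, so $h=0$.

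Let $k\ge1$. Let $T$ index the $l$ largest entries of $h_{\bar F}$, and put $I=F\cup T$, $R=\bar I$, and $c=(k/l)^{1/q}$. Write $\mu=\mu^{(p)}_{A,s+l}$ and $\theta=\theta^{(p)}_{A,s+l,l}$.

Take any vector $g$ indexed by $R$, and let $J\subseteq R$ index its $l$ largest entries. On $J$ we have $|h_j|\le\|h_T\|_1/l$, and on $R\setminus J$ we have $|g_j|\le\|g_J\|_1/l$. Therefore

$$|g^Th_R|\ \le\ \|g_J\|_1\frac{\|h_T\|_1}{l}+\frac{\|g_J\|_1}{l}\|h_R\|_1\ \le\ \frac{\|g_J\|_1\|h_S\|_1}{l}\ \le\ c\,\|g_J\|_q\|h_I\|_p.\tag{7}$$

The second step is (6). The third is Hölder's inequality, in the forms $\|g_J\|_1\le l^{1/p}\|g_J\|_q$ and $\|h_S\|_1\le k^{1/q}\|h_I\|_p$.

Maximizing (7) over $\|g\|_q\le1$ gives $\|h_R\|_p\le c\|h_I\|_p$. Next take $g=A_{I,R}^Tz$ with $\|z\|_q\le1$. Then $\|g_J\|_q=\|A_{I,J}^Tz\|_q\le\theta$ by duality, so maximizing over $z$ gives $\|A_{I,R}h_R\|_p\le c\theta\|h_I\|_p$. Together with (6), this yields

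$$\mu\|h_I\|_p\le\|A_{I,I}h_I\|_p\le\|(Ah)_I\|_p+\|A_{I,R}h_R\|_p\le(k+2^pl)^{1/p}\lambda+c\theta\|h_I\|_p.$$

Thus $\|h_I\|_p\le(k+2^pl)^{1/p}\lambda/D_p(k,l)$. Now (2) follows from $\|h\|_p\le(1+c^p)^{1/p}\|h_I\|_p$. The choice of $T$ gives $\|h\|_\infty=\|h_I\|_\infty$, which proves (3). The bounds for $\hat\beta-\beta^*$ follow on $E_1\cap E_2$ from the triangle inequality. ■

**Proof of Theorem 2:** Work on $E_1\cap E_2$, assume (4), and induct from $F_0^{(0)}=\varnothing$. Suppose that $F_0^{(i)}\subseteq F$ with $i<N$. For $l\in\Omega$ we have $D_\infty(s-i,l)\ge D_\infty(s,l)>0$, so (3) gives $\alpha_i\le\tau_i$. By (4), at least $i+1$ indices $j$ have $|\beta_j^*|>\alpha_i$. Each of them satisfies

$$|\hat\beta^{(i)}_j|>\alpha_i-\|\hat\beta^{(i)}-\beta^*\|_\infty=\|\hat\beta^{(i)}-\bar\beta\|_\infty\ge\|\hat\beta^{(i)}_{\bar F}\|_\infty.$$

Hence the $i+1$ largest entries of $\hat\beta^{(i)}$ lie in $F$. ■

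**Proof of Theorems 3 and 6:** On the same event, $F_0^{(N)}$ is an $N$-element subset of $F$. Apply Theorem 1 with $k=l=s-N$ if $N<s$, and with $k=0$ if $N=s$. ■

## Appendix B.

This appendix proves the two supplementary propositions of Section 3.4.

**Proof of Proposition 4:** Let $s$ be a large multiple of $10$ and $N=s/10$. Partition the indices into $K,L,Q$ with $|K|=2s-N-1$, $|L|\ge3s$, and $|Q|=2$. Let $W$ be the matrix on $K\cup L$ that is constant on each of its four blocks, with values

$$\begin{pmatrix}-1/5&1/3\\1/3&2/5\end{pmatrix}.$$

Define $t\in(2/5,1/2)$ by $1/t=2+1/46.6$. Let $A$ have unit diagonal, off-diagonal entries $W_{ij}/s$ within $K\cup L$, off-diagonal entries $t$ within $Q$, and zeros elsewhere. Then $\theta^{(\infty)}_{A,s+l,l}=t$ for $1\le l\le s$. We claim that, for large $s$,

$$\mu^{(\infty)}_{A,2s-N}<t<\mu^{(\infty)}_{A,2s}.\tag{8}$$

*Inverses of submatrices.* The number $1/\mu^{(\infty)}_{A,r}$ is the largest absolute row sum of $A_{I,I}^{-1}$ over $|I|=r$. Rows in $Q$ contribute at most $1/(1-t)<2$. Consider $I\subseteq K\cup L$ with $|I|\le2s$, having $as$ indices in $K$ and $bs$ in $L$. Then $a\le1.9$. Put

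$$e=\frac25-\frac{43a}{225}>0,\qquad d=1-\frac a5+be.$$

Multiplication shows that $(\mathrm{Id}+W_{I,I}/s)^{-1}=\mathrm{Id}-V/s$, where $V$ has block values

$$\frac1d\begin{pmatrix}-1/5-43b/225&1/3\\1/3&e\end{pmatrix}.$$

The matrix $A_{I,I}$ differs from $\mathrm{Id}+W_{I,I}/s$ only by $O(1/s)$ on the diagonal. So, up to a uniform error $O(1/s)$, the rows of $A_{I,I}^{-1}$ in $K$ and in $L$ have absolute sums

$$r_K=\frac{1+11b/15}{d},\qquad r_L=2+\frac{8a/15-1}{d}.$$

If $I$ consists of $K$ and one index of $L$, then $(a,b)\to(1.9,0)$ and $r_L\to2+1/46.5>1/t$. This proves the first half of (8).

For any set of size $2s$, its part in $K\cup L$ has $(a,b)$ within $O(1/s)$ of the segment $a+b=2$, $0\le a\le1.9$. On that segment $b\ge0.1$ and $e\ge b/6$, so $d\ge3/5+b/5+b^2/6$. It follows that $r_K\le2$ and $r_L\le2+1/(75d)\le2+1/46.625<1/t$. This proves the second half. Fix such an $s$. Then $D_\infty(s,s)>0$ and $-1<D_\infty(s-N,s-N)<0$.

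*Realization with $m\gg n$.* Write $A=B+(1-\frac2{5s})\mathrm{Id}_L$, where $\mathrm{Id}_L$ is the coordinate projection onto $L$. The rows of $B$ in $L$ coincide, so its rank is at most $|K|+3$. The matrix $B$ is positive semidefinite. Indeed, its $Q$ block is positive definite, and with $a=|K|/s$ its $K$ block has least eigenvalue at least $1-a/5$. The Schur complement on $L$ is then a constant matrix whose entry is at least

$$\frac1s\left(\frac25-\frac{a/9}{1-a/5}\right)=\frac{e}{s(1-a/5)}>0.$$

Replace $\mathrm{Id}_L$ by the Gram matrix of $|L|$ unit vectors whose pairwise inner products are at most $\delta$ in absolute value. By Hoeffding's inequality, normalized random sign vectors provide such a family in dimension $O(\delta^{-2}\log|L|)$. The strict inequalities for $D_\infty$ involve at most $3s$ indices at a time, so they persist for some $\delta>0$ independent of $|L|$. The new matrix equals $X^TX$ for a design with unit columns and $s<n=O(\log m)$.

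Choose any $\beta^*$ with $s$ nonzero entries, all in $K$, and let $|L|\to\infty$. Then $\Delta_\infty$ stays fixed while $\lambda\to\infty$. The right side of (5) is at most $-2\lambda+\Delta_\infty$, which is eventually negative. ■

**Proof of Proposition 5:** Since $l\in\Omega$, all principal submatrices of $A$ of size $s+l$ are positive definite, so $\mu^{(1)}_{A,s}>0$. Work on $E_1\cap E_2$, assume (4), and put $h=\hat\beta^{(N)}-\bar\beta$ and $k=s-N$. Theorem 2, (3), and (6) give $\|h\|_\infty\le C_0\lambda$ and $\|h_{\bar F}\|_1\le C_0k\lambda$. Moreover,

$$\mu^{(1)}_{A,s}\|h_F\|_1\le\|(Ah)_F\|_1+\|A_{F,\bar F}h_{\bar F}\|_1\le\left(1+C_0\theta^{(1)}_{A,s,1}\right)k\lambda.$$

Hence $\|h\|_1\le Ck\lambda$, and $\|h\|_p\le\|h\|_1^{1/p}\|h\|_\infty^{1/q}\le Ck^{1/p}\lambda$. Adding $\Delta_p$ completes the proof. ■

## References

R. Bhatia. *Matrix Analysis*. Springer, 1997.

P. J. Bickel, Y. Ritov, and A. B. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. *Annals of Statistics*, 37(4):1705–1732, 2009.

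T. T. Cai and A. Zhang. Compressed sensing and affine rank minimization under restricted isometry. *IEEE Transactions on Signal Processing*, 61(13):3279–3290, 2013.

T. T. Cai and A. Zhang. Sparse representation of a polytope and recovery of sparse signals and low-rank matrices. *IEEE Transactions on Information Theory*, 60(1):122–132, 2014.

E. J. Candès and T. Tao. The Dantzig selector: Statistical estimation when $p$ is much larger than $n$. *Annals of Statistics*, 35(6):2313–2351, 2007.

F. Chaudhry, A. Monod, and K. Yano. Explicit bounds on Hoffman constants for sparse polyhedral regularizers. arXiv:2610.15241, 2026.

L. Jacques. A short note on compressed sensing with partially known signal support. *Signal Processing*, 90(12):3308–3312, 2010.

J. Liu, P. Wonka, and J. Ye. Multi-stage Dantzig selector. In *Advances in Neural Information Processing Systems*, pages 1450–1458, 2010.

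J. Liu, P. Wonka, and J. Ye. A multi-stage framework for Dantzig selector and LASSO. *Journal of Machine Learning Research*, 13:1189–1219, 2012.

P.-L. Loh and M. J. Wainwright. High-dimensional regression with noisy and missing data: Provable guarantees with nonconvexity. *Annals of Statistics*, 40(3):1637–1664 and supplement, 2012.

F. Ye and C.-H. Zhang. Rate minimaxity of the Lasso and Dantzig selector for the $\ell_q$ loss in $\ell_r$ balls. *Journal of Machine Learning Research*, 11:3519–3540, 2010.

R. Y. Zhang. Sharp restricted isometry thresholds for global minima of rank-restricted matrix LASSO. arXiv:2608.29018, 2026.

T. Zhang. Some sharp performance bounds for least squares regression with $L_1$ regularization. *Annals of Statistics*, 37(5A):2109–2144, 2009.
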